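# Strategic Proxy Voting Beyond the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the line, manipulation by proxies is known to bring the outcome to the population median, under restrictions on how the proxies move. We prove a counterpart in every dimension, where majorities may cycle and pure equilibria may not exist.

Let two proxies with convex distance losses compete for a majority in Euclidean space. Suppose their peaks subtend an angle $\theta>0$ at the center of a yolk of radius $r$. Then in every correlated equilibrium, the expected distance of the outcome from that center is at most $48r/\sin^2(\theta/2)$, with exponential tails. The bound does not depend on the dimension or on how extreme the proxies are. For acute angles it is tight up to the constant. A version holds in every geodesic metric space.

If one proxy is a random follower, drawn independently of the other, no angle assumption is needed. The root mean square distance from the population mean is then at most $92\sigma$, where $\sigma$ is the largest standard deviation of the electorate in any direction.

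For risk-neutral proxies who disagree, we prove related bounds for any number of proxies. They cover the Copeland rule and, under moment or support assumptions, delegation rules. On finite grids the guarantees extend to no-swap-regret learners who observe only the outcome.

**Keywords:** Computational Social Choice · Proxy Voting · Spatial Competition · Correlated Equilibrium · Distortion.

## 1 Introduction

In proxy voting, a few active participants announce positions and everyone else chooses whom to follow. This asks little of the population, but it makes the outcome depend on who is active. If the active participants are extreme and sincere, every available position may be poor.

Bielous and Meir [2023] observed that insincerity can repair this. In their model, proxies on a line care about the outcome and may declare any position. A losing proxy gains by moving toward the population median. If the proxies stay on their own sides of the median and keep making sufficiently large steps, the outcome converges to it. The authors leave open what happens in higher dimensions, under other rules, with unrestricted moves, and with less information.

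Their argument relies on a median that defeats every other position. In two or more dimensions such a point rarely exists, and a sequence of majority votes can typically lead anywhere [McKelvey, 1976]. It is therefore unclear whether competition among proxies has any moderating effect off the line.

We show that it does. Two proxies who pull in different directions keep the outcome near the center of the population in every correlated equilibrium. The error depends on how far the electorate is from having a Condorcet winner, and on how much the two directions differ. It does not depend on the dimension. The proxies may be arbitrarily extreme, and they need not lie on opposite sides of the center.

### 1.1 Related Work

Cohensius et al. [2017] study proxies sampled from the population, whose positions are fixed. Anshelevich et al. [2021] let a designer place the proxies on a line. Sabato et al. [2017] and Bielous and Meir [2023] let them choose their own positions, again on a line.

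With two proxies, the game is the classical contest between policy-motivated candidates [Wittman, 1983; Calvert, 1985]. Calvert obtains convergence in pure equilibrium when a Condorcet winner exists. Duggan and Fey [2005] show that in more than two dimensions, pure equilibria at which the candidates pull in different directions exist only in knife-edge cases.

For candidates who care only about winning, the absence of pure equilibria has a well-known remedy. Their mixed equilibria are supported on the uncovered set, which lies within $4r$ of the center of a yolk of radius $r$ [McKelvey, 1986; Banks et al., 2002]. That argument discards any position for which another position wins more often. It does not apply to candidates who also care which position wins. Theorem 1 is a counterpart of McKelvey's bound for such candidates. We know of no earlier bound of this kind.

Our deviations are adapted from Bertrand competition, where undercutting forces competitive prices in correlated equilibrium [Jann and Schottmüller, 2015]. Maiti et al. [2026] show that two firms without swap regret suffice for this in a larger market. In those games the lowest price always wins, and losers are indifferent to the winning price. Here the more central position can lose, losers care about the outcome, and with many proxies an entrant can change which rival wins. We handle this by integrating a family of deviation inequalities, in the manner of the distribution function inequalities of Burkholder [1973].

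Metric distortion usually compares the winner with the best of a fixed set of candidates [Anshelevich et al., 2018], possibly sampled from the voters [Cheng et al., 2017]. Our benchmark is the best point of the whole space.

### 1.2 Contribution and Paper Structure

Our results are as follows.

- With two disagreeing proxies and convex losses, every correlated equilibrium concentrates near the center, in any geodesic metric space. The dependence on the disagreement is tight up to a constant. [Section 3]
- In Euclidean space, if one of the two proxies is sampled from the population independently of the other, the error is of the order of the spread in a single direction. [Section 3.3]
- With any number of proxies, two risk-neutral proxies who disagree suffice, whatever the others do. This holds for Copeland with any electorate, and for delegation rules under moment or support assumptions. Here proxies cast no ballots of their own. [Section 4]
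- The two-proxy bound survives bounded uncertainty about the electorate. On finite grids, the bounds hold for learners without swap regret. The absence of external regret is not enough. [Section 5]

## 2 Model and Preliminaries

**Model.** The policy space is a complete separable metric space $(\Omega,d)$ in which any two points are joined by a shortest path. We call it *Euclidean* if it is a closed convex subset of $\mathbb R^D$ with the usual distance. All sets and maps are Borel.

Followers are distributed according to a probability measure $\mu$, which may be finitely supported. The *social cost* of $y$ is $SC(y)=\int d(x,y)\,d\mu(x)$.

Each proxy $j\in M=\{1,\dots,m\}$ has a peak $p_j$ and declares a position $s_j\in A_j\subseteq\Omega$. The vector $s$ is the *state*. We assume that $p_j\in A_j$, and that every point of $\Omega$ is within distance $\delta$ of some point of $A_j$. The case $\delta=0$ is the unrestricted game, while $\delta>0$ allows grids.

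**Delegation.** Each follower delegates to the nearest proxy, with ties going to the lower index. Until Section 4 there are two proxies. The one with more weight wins, and Proxy 1 wins a tie. The *outcome* $X$ is the winner's declared position.

This is the weighted median rule of Bielous and Meir for $m=2$, since the proxies' own votes cancel. It is a majority vote between two positions, so no follower gains by delegating insincerely.

**Preferences.** The loss of Proxy $j$ is $L_j(s)=\ell_j(d(p_j,X))$, where $\ell_j:[0,\infty)\to[0,\infty)$ is convex and strictly increasing. She is *risk-neutral* if $\ell_j(a)=a$.

**Equilibria.** Let $s$ be a random state. It is an *$\varepsilon$-equilibrium for* $J\subseteq M$ if, for every $j\in J$ and every map $\varphi:A_j\to A_j$,
$$\mathbb E L_j(s)<\infty\qquad\text{and}\qquad \mathbb E\big[L_j(s)-L_j(\varphi(s_j),s_{-j})\big]\le\varepsilon .$$
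For $J=M$ and $\varepsilon=0$ this is a *correlated equilibrium* [Aumann, 1974]. Pure and mixed Nash equilibria are special cases, so one exists whenever the sets $A_j$ are finite.

**The center.** Fix a point $z\in\Omega$. We write $|y|=d(z,y)$, $R_j=|p_j|$ and $\Delta=|X|$. In Euclidean space we take $z$ as the origin. For a random variable $Y$, let $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$.

We call $r\ge0$ a *majority radius* at $z$ if, whenever $|b|>|a|+2r$, more than half of the followers are strictly closer to $a$ than to $b$.

A hyperplane is a *median hyperplane* if each of its closed sides has mass at least $1/2$. We call any closed ball that meets all median hyperplanes a *yolk*, although the term is usually reserved for a smallest one. The next lemma is standard; part (b) goes back to Ferejohn et al. [1984] and McKelvey [1986].

**Lemma 1.** *Each of the following is a majority radius at $z$:*

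- *(a) $2\,SC(z)$, in any space;*
- *(b) the radius of a yolk centered at $z$, in Euclidean space;*
- *(c) $\sigma$, in Euclidean space, if $z$ is the mean of $\mu$ and $\sigma^2$ is the largest eigenvalue of its covariance matrix.*

*Proof.* Let $r$ be the stated value and let $|b|>|a|+2r$.

(a) By Markov's inequality, more than half of the followers satisfy $|x|\le r$. Each of them has $d(x,b)\ge|b|-r>|a|+r\ge d(x,a)$.

For (b) and (c), let $v=(b-a)/|b-a|$. A follower $x$ is strictly closer to $a$ exactly when $\langle x,v\rangle<c$, where
$$c=\frac{|b|^2-|a|^2}{2|b-a|}\ge\frac{|b|-|a|}{2}>r .$$
In (b), if at least half of the followers had $\langle x,v\rangle\ge c$, some median hyperplane would miss the yolk. In (c), Cantelli's inequality bounds their mass by $\sigma^2/(\sigma^2+c^2)<1/2$. ∎

**Disagreement.** Let $u_j(y)=R_j-d(p_j,y)$ be the *progress* of $y$ toward the peak of Proxy $j$. By the triangle inequality, $-|y|\le u_j(y)\le|y|$. For $\gamma\in(0,1]$, Proxies 1 and 2 *$\gamma$-disagree* at $z$ if
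$$u_1(y)+u_2(y)\le 2(1-\gamma)|y|\qquad\text{for all }y\in\Omega. \tag{1}$$

If $z$ lies on a shortest path between the peaks, then (1) holds with $\gamma=1$. In Euclidean space, $u_j(y)\le\langle y,e_j\rangle$, where $e_j=p_j/R_j$. So if the peaks subtend an angle $\theta>0$ at $z$, then (1) holds with
$$\gamma=1-\cos(\theta/2)\ge\tfrac12\sin^2(\theta/2). \tag{2}$$

Some disagreement is necessary. Two proxies with the same peak are in equilibrium when both declare it, wherever it lies.

**Undercutting positions.** For each $t\in[0,R_j]$ we fix a position $y_j(t)\in A_j$ such that
$$t\le u_j(y_j(t))\le|y_j(t)|\le t+2\delta,\qquad y_j(R_j)=p_j. \tag{3}$$
If $t+\delta\ge R_j$, take $p_j$. Otherwise, go a distance $t+\delta$ from $z$ along a shortest path to $p_j$, and take a point of $A_j$ within $\delta$ of there.

## 3 Manipulation by Two Proxies

We begin with an example showing that truthful proxies cannot give the guarantee we seek.

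**Example 1.** On the line, let the peaks be $-1$ and $1$. Place all followers at $1/4$, or all at $3/4$. With truthful proxies, the two electorates produce the same delegations and the same rankings. Both have optimal social cost zero, at different points. Hence no rule using only this information has a bounded approximation ratio.

In contrast, the following theorem implies that strategic proxies reach the optimum in both electorates when $\delta=0$.

**Theorem 1.** *Let $m=2$, let $r$ be a majority radius at $z$, and put $w=6r+2\delta$. Every correlated equilibrium satisfies the following.*

1. *Almost surely, $\Delta\le\min\{R_1,R_2\}+w$.*
2. *If the proxies $\gamma$-disagree at $z$, then $\|\Delta\|_q\le 2(q-1)w$ for every $q\ge2/\gamma$.*

*In the second case, $\mathbb E\Delta\le 4w/\gamma$. If also $w>0$, then $\Pr[\Delta\ge a]\le e^{-a/(2ew)}$ for all $a\ge4ew/\gamma$.*

For a Euclidean yolk of radius $r$ and $\delta=0$, inequality (2) gives
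$$\mathbb E\Delta\le\frac{48\,r}{\sin^2(\theta/2)} .$$
In particular, if $r=0$, the outcome is $z$ almost surely for every positive angle.

### 3.1 Safe Undercutting

Fix a proxy $j$ and $t\in[0,R_j]$. Consider the deviation
$$\varphi(s_j)=\begin{cases}y_j(t)&\text{if }|s_j|>t+4r+2\delta,\\ s_j&\text{otherwise.}\end{cases}$$
Let $X'$ be the outcome after it. The threshold is chosen so that the deviation never hands a victory to the opponent.

**Lemma 2.** *In every state, $X'\in\{X,y_j(t)\}$. If $\Delta>t+w$, then $X'=y_j(t)$.*

*Proof.* Let $k$ be the other proxy. If $j$ does not move, then $X'=X$. If she moves and was losing, then $X=s_k$ and $X'\in\{s_k,y_j(t)\}$. If she moves and was winning, then
$$|s_k|\ge|s_j|-2r>t+2r+2\delta\ge|y_j(t)|+2r,$$
so she still wins. This proves the first claim.

Now let $\Delta>t+w$. The loser is at distance at least $\Delta-2r$ from $z$, so both $|s_j|$ and $|s_k|$ exceed $t+4r+2\delta$. Thus $j$ moves, and $y_j(t)$ defeats $s_k$. ∎

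The next lemma removes the loss functions from the problem. We write $\mathbb E[Y;B]$ for $\mathbb E[Y\mathbf 1_B]$.

**Lemma 3.** *In every correlated equilibrium, $\Delta\le R_j+w$ almost surely. Moreover, for every $t\ge0$,*
$$\mathbb E\big[\Delta-u_j(X);\ \Delta>t+w\big]\le\mathbb E(\Delta-t)_+ . \tag{4}$$

*Proof.* Let $G=\ell_j(d(p_j,X))-\ell_j(d(p_j,X'))$ be the gain from the deviation. In equilibrium, $\mathbb EG\le0$.

First take $t=R_j$. By Lemma 2, the outcome either stays the same or becomes $p_j$, so $G\ge0$. When $\Delta>R_j+w$, it changes from a point other than $p_j$ to $p_j$, so $G>0$. This event therefore has probability zero. The first claim follows, and so does (4) for $t\ge R_j$, since its left side vanishes.

Now take $t<R_j$. Let $\kappa$ be the left derivative of $\ell_j$ at $R_j-t$. It is positive because $\ell_j$ is convex and strictly increasing. Whenever $X'=y_j(t)$, convexity and (3) give
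$$G\ge\ell_j(R_j-u_j(X))-\ell_j(R_j-t)\ge\kappa\,(t-u_j(X)).$$
This applies whenever $\Delta>t+w$. In every other state, either $G=0$ or $G\ge\kappa(t-u_j(X))\ge\kappa(t-\Delta)$. Hence, in all states,
$$G/\kappa\ge(\Delta-u_j(X))\,\mathbf 1[\Delta>t+w]-(\Delta-t)_+ .$$
Taking expectations proves (4). ∎

### 3.2 Concentration Around the Center

*Proof of Theorem 1.* Part 1 is contained in Lemma 3. In particular, all moments of $\Delta$ are finite.

Average (4) over the two proxies and apply (1). For every $t\ge0$,
$$\gamma\,\mathbb E[\Delta;\ \Delta>t+w]\le\mathbb E(\Delta-t)_+ .$$
Multiply by $(q-1)t^{q-2}$ and integrate over $t>0$. By Tonelli's theorem,
$$\gamma\,\mathbb E\big[\Delta(\Delta-w)_+^{q-1}\big]\le\frac1q\,\mathbb E\Delta^q\le\frac\gamma2\,\mathbb E\Delta^q .$$
Since $q\ge2$, the function $a\mapsto a_+^{q-1}$ is convex. Therefore
$$\Delta(\Delta-w)_+^{q-1}\ge\Delta^q-(q-1)w\Delta^{q-1}.$$
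Combining the last two displays gives
$$\mathbb E\Delta^q\le2(q-1)w\,\mathbb E\Delta^{q-1}\le2(q-1)w\,\|\Delta\|_q^{q-1},$$
which proves Part 2.

The choice $q=2/\gamma$ bounds the mean. For the tail, take $q=a/(2ew)\ge 2/\gamma$. Markov's inequality gives $\Pr[\Delta\ge a]\le(2qw/a)^q=e^{-q}$. ∎

The dependence on $\gamma$ cannot be improved in order, even for pure equilibria with three followers.

**Theorem 2.** *Let $0<\theta<\pi/2$ and $2<h<1/\sin^2(\theta/2)$. There is an unrestricted game in $\mathbb R^2$ with three followers and a yolk of radius $1$, whose peaks subtend the angle $\theta$ at its center, and which has a pure Nash equilibrium with $\Delta=h$.*

The construction uses the tie-breaking rule of Section 2 and appears in Appendix A.

**Remark 1.** The proof of Theorem 1 uses only one property of the vote: a proxy who is closer to $z$ by more than $2r$ wins. It therefore covers any tie-breaking rule, including random ones. For compact $\Omega$ and $\delta=0$, some tie-breaking rule admits a mixed equilibrium [Simon and Zame, 1990; see also Duggan and Jackson, 2005].

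The theorem also holds if each proxy receives a nonnegative bonus for winning, because the deviation never turns a win into a loss.

### 3.3 Social Cost and Sampled Proxies

Lemma 1(a) and the inequality $SC(X)\le SC(z)+\Delta$ turn Theorem 1 into a distortion bound.

**Corollary 1.** *Let $z$ minimize the social cost, and let the two proxies $\gamma$-disagree at $z$. Every correlated equilibrium satisfies*
$$\mathbb E\,SC(X)\le\Big(1+\frac{48}{\gamma}\Big)SC(z)+\frac{8\delta}{\gamma}.$$

Next we sample a proxy from the population, as Cohensius et al. [2017] do. The disagreement assumption can then be dropped. Either the two peaks point in different directions, or the sampled peak is already near the center. The sample may even come from an unrepresentative group that forms a fraction $\alpha$ of the population.

**Theorem 3.** *Let $m=2$ and let $\Omega$ be Euclidean. Let $\mu$ have mean $z$ and covariance matrix $\Sigma$, with largest eigenvalue $\sigma^2$. Let $p_2$ be arbitrary, and draw $p_1$ independently of it from a distribution $\nu\le\mu/\alpha$, where $0<\alpha\le1$. For any choice of a correlated equilibrium given the peaks,*
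$$\big(\mathbb E\Delta^2\big)^{1/2}\le\Big(84+\frac8{\sqrt\alpha}\Big)\sigma+28\delta .$$

*Proof.* By Lemma 1(c), Theorem 1 applies with $w=6\sigma+2\delta$. Let $e_2=p_2/R_2$, or $e_2=0$ if $p_2=z$. We claim that for fixed peaks, every correlated equilibrium satisfies
$$\|\Delta\|_2\le14w+8\,|\langle p_1,e_2\rangle| . \tag{5}$$
If either peak is $z$, then $\Delta\le w$. Otherwise let $\theta$ be the angle between the peaks.

- If $\cos\theta\le1/8$, then $\cos(\theta/2)\le3/4$, so the proxies $\frac14$-disagree. Part 2 of Theorem 1 gives $\|\Delta\|_2\le\|\Delta\|_8\le14w$.
- If $\cos\theta>1/8$, then $R_1\le8\langle p_1,e_2\rangle$. Part 1 gives $\Delta\le8\langle p_1,e_2\rangle+w$.

This proves (5). By independence, $\mathbb E\langle p_1,e_2\rangle^2\le\sigma^2/\alpha$. Minkowski's inequality completes the proof. ∎

The average squared distance of the followers from $X$ is $\operatorname{tr}\Sigma+\Delta^2$. So for $\alpha=1$, $\delta=0$ and $\Sigma\neq0$, the expected squared cost is within a factor
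$$1+\frac{92^2\,\sigma^2}{\operatorname{tr}\Sigma}$$
of the optimum. This factor tends to $1$ when the variance is spread over many directions.

**Example 2.** Let $\Omega=[-1,1]^D$ and let $\mu$ be uniform on $\{-1,1\}^D$. Then $\sigma=1$, and every follower is at distance $\sqrt D$ from the mean. Any rule that elects a truthful proxy drawn from this population has twice the optimal squared cost, however many proxies there are. Two independently drawn strategic proxies achieve a factor of $1+O(1/D)$, using one bit from each follower.

## 4 Manipulation by Many Proxies

With more than two proxies, Lemma 2 can fail. A proxy who moves inward may lose and still change which rival wins. We show that this effect can be controlled for risk-neutral proxies. In this section proxies cast no ballots, as in Sabato et al. [2017].

**Rules.** We consider three kinds of rules.

- Under *Copeland*, followers rank the proxies, and each pair is compared as in Section 2. The proxy with the fewest defeats wins, with ties going to the lower index. On the line with an odd number of followers, this elects the median follower's delegate, as the weighted median does.
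- The *proportional lottery* elects the delegate of a follower $x\sim\mu$, drawn independently of the state. It needs only the proxies' weights, and it is strategyproof for followers.
- A *delegation rule* is a deterministic rule that depends only on the identities, positions and weights of the proxies with positive weight. It returns one of their positions or, in Euclidean space, a point of their convex hull. Examples are plurality, the weighted mean and the weighted geometric median.

**Disagreement in a group.** Let $J\subseteq M$ be nonempty and put $R=\min_{j\in J}R_j$. We say that $J$ *$\gamma$-disagrees* at $z$ if some probability vector $(\lambda_j)_{j\in J}$ satisfies
$$\sum_{j\in J}\lambda_ju_j(y)\le(1-\gamma)\min\{|y|,R\}\qquad\text{for all }y\in\Omega. \tag{6}$$
For a pair, (1) implies (6) with equal weights. Indeed, for $j=1,2$,
$$u_1(y)+u_2(y)\le R_1+R_2-d(p_1,p_2)=u_1(p_j)+u_2(p_j)\le2(1-\gamma)R_j .$$
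In Euclidean space, (6) holds with $\gamma=1$ whenever $z$ is in the convex hull of the peaks of $J$. If $z$ is a peak, put all the weight on it. Otherwise choose $\lambda$ with $\sum_j\lambda_je_j=0$.

**Theorem 4.** *Let $J$ be a set of risk-neutral proxies that $\gamma$-disagrees at $z$, and put $q=2/\gamma$. Every $\varepsilon$-equilibrium for $J$ satisfies*
$$\mathbb E\Delta\le\frac{60(\Lambda+2\delta)}{\gamma^2}+5\,\varepsilon^{\gamma/2}R^{1-\gamma/2}+\varepsilon,$$
*where $\Lambda$ may be taken as follows.*

- *(a) Under Copeland, $\Lambda=6r$ for any majority radius $r$ at $z$.*
- *(b) Under the proportional lottery, $\Lambda=2\left(\int|x|^q\,d\mu\right)^{1/q}$.*
- *(c) Under the proportional lottery in Euclidean space with $\delta=0$, $\Lambda=8\sigma_k$, where*
$$k=\max\{q,\ln(2m^2)\},\qquad \sigma_k=\sup_{|v|=1}\Big(\int|\langle x,v\rangle|^k\,d\mu\Big)^{1/k}.$$
- *(d) Under any delegation rule, $\Lambda=2b$ if all followers are within distance $b$ of $z$.*

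Nothing is assumed about the behavior of proxies outside $J$. For $\varepsilon=\delta=0$, part (a) and Lemma 1(a) bound the distortion of Copeland by $1+720/\gamma^2$ when $J$ disagrees at a social optimum. For a Gaussian electorate centered at $z$, we have $\sigma_k\le\sigma\sqrt k$. Part (c) then gives a dimension-free bound under a rule that uses only delegations and is strategyproof for followers.

### 4.1 Undercutting with Spoilers

Let $T=\min_{i\in M}|s_i|$. For $j\in J$ and $t\in[0,R]$, consider the deviation that replaces $s_j$ by $y_j(t)$ whenever $|s_j|>t$. Let $X'$ be the resulting outcome. Under the lottery, we compute $X$ and $X'$ with the same sampled follower.

Call a nonnegative random variable $\rho$ a *margin* if $\Delta\le T+\rho$ and, for every such $j$ and $t$, the following hold almost surely:

- (M1) $|X'|\le t+\rho$;
- (M2) if $T<t-\rho$, then $X'=X$;
- (M3) if $T>t+\rho$, then $X'=y_j(t)$.

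**Lemma 4.** *Under the assumptions of Theorem 4, every margin $\rho$ satisfies*
$$\mathbb E\Delta\le60\|\rho\|_q/\gamma^2+5\,\varepsilon^{\gamma/2}R^{1-\gamma/2}+\varepsilon.$$

*Proof.* We may assume $\|\rho\|_q<\infty$. Put $V=T+\rho$ and $W=\min\{V,R\}$, so that $\Delta\le V$. The gain from the deviation is $G=u_j(X')-u_j(X)$.

If $V<t$, then $G=0$ by (M2). If $V>t+2\rho$, then $u_j(X')\ge t$ by (M3). In all cases $u_j(X')\ge-(t+\rho)$ by (M1). Therefore
$$G\ge(t-u_j(X))\,\mathbf 1[V\ge t]-(2t+\rho)\,\mathbf 1[t\le V\le t+2\rho]. \tag{7}$$

*Step 1: a bound on $W$.* Take expectations in (7), average with the weights $\lambda_j$, and apply (6). For $t\le R$, the events $V\ge t$ and $W\ge t$ coincide. Thus
$$\mathbb E\big[t-(1-\gamma)W;\ W\ge t\big]\le\mathbb E\big[2t+\rho;\ t\le V\le t+2\rho\big]+\varepsilon .$$
Multiply by $t^{q-2}$ and integrate over $[0,R]$. Since $\gamma q=2$, the left side becomes
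$$\Big(\frac1q-\frac{1-\gamma}{q-1}\Big)\mathbb EW^q=\frac{\mathbb EW^q}{q(q-1)} .$$

On the right, the values of $t\in[0,R]$ with $t\le V\le t+2\rho$ form a subinterval of $[0,W]$. Its length is at most $\min\{2\rho,W\}$. The integral of $(2t+\rho)t^{q-2}$ over it is therefore at most
$$(2W+\rho)\,W^{q-2}\min\{2\rho,W\}\le5\rho W^{q-1}.$$
By Hölder's inequality,
$$\|W\|_q^q\le5q(q-1)\|\rho\|_q\|W\|_q^{q-1}+q\varepsilon R^{q-1}.$$
For nonnegative numbers, $a^q\le Ba^{q-1}+C$ implies $a\le B+C^{1/q}$. Also $q^{1/q}<3/2$. Hence
$$\|W\|_q\le5q(q-1)\|\rho\|_q+\tfrac32\,\varepsilon^{1/q}R^{1-1/q}. \tag{8}$$

*Step 2: outcomes beyond distance $R$.* Apply (7) with $t=R$ to a proxy $j\in J$ with $R_j=R$. We have $R-u_j(X)=d(p_j,X)\ge(\Delta-R)_+$, and $(\Delta-R)_+$ vanishes when $V<R$. So
$$\mathbb E(\Delta-R)_+\le\mathbb E[2R+\rho;\ V\ge R]+\varepsilon\le2\,\mathbb EW+\mathbb E\rho+\varepsilon .$$
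Since $\Delta\le W+(\Delta-R)_+$, we obtain $\mathbb E\Delta\le3\|W\|_q+\|\rho\|_q+\varepsilon$. The lemma follows from (8) and $15q(q-1)+1\le15q^2=60/\gamma^2$. ∎

### 4.2 Local Rules

It remains to find margins. Given $\rho_0\ge0$, call Proxy $i$ a *contender* if $|s_i|\le T+\rho_0$. A rule is *$\rho_0$-local* if three conditions hold:

- its outcome is within distance $T+\rho_0$ of $z$;
- its outcome depends only on the identities and positions of the contenders;
- a sole contender's position is the outcome.

**Lemma 5.** *If a rule is $\rho_0$-local on a set of states containing $s$ and all its deviations above, then $\rho=\rho_0+2\delta$ is a margin.*

*Proof.* The bound $\Delta\le T+\rho$ is immediate. After the deviation, Proxy $j$ is within $t+2\delta$ of $z$, which gives (M1).

Suppose $T<t-\rho$ and $j$ moves. Her old and new positions are both at distance at least $t>T+\rho_0$ from $z$. The contenders are unchanged, which gives (M2).

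If $T>t+\rho$, she moves and becomes the sole contender, which gives (M3). ∎

*Proof of Theorem 4.* We apply Lemmas 4 and 5 in each case.

(a) We show that Copeland is $6r$-local, by the usual covering argument [Miller, 1980; McKelvey, 1986]. Let $|s_c|=T$ and $|s_i|>T+4r$. Any proxy who defeats $c$ is within $T+2r$ of $z$, and so also defeats $i$. In addition, $c$ defeats $i$. Thus $i$ has more defeats than $c$.

The winner is therefore found among the proxies within $T+4r$ of $z$. These can be defeated only by proxies within $T+6r$ of $z$. All three conditions follow.

(b) If $|a'|>|a|+2|x|$, then follower $x$ strictly prefers $a$ to $a'$. So her delegate is her favorite contender for $\rho_0=2|x|$. Given $x$, the lottery is thus $2|x|$-local, and $\|2|x|+2\delta\|_q\le\Lambda+2\delta$.

(c) Condition on $s$. Consider the subspaces $\Pi$ spanned by pairs from the list $s_1,\dots,s_m,p_1,\dots,p_m$. There are at most $2m^2$ of them, each of dimension at most two. Let $P_\Pi$ denote orthogonal projection, and put $\rho=2\max_\Pi|P_\Pi x|$.

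Since $\delta=0$, the point $y_j(t)$ is a multiple of $p_j$. Hence any two positions that occur in $s$ or in its deviations lie in a common $\Pi$. Follower $x$ ranks them as $P_\Pi x$ does. The argument of (b) now shows that $\rho$ is a margin.

For each fixed $\Pi$, Minkowski's inequality in an orthonormal basis gives $\||P_\Pi x|\|_k\le\sqrt2\,\sigma_k$. As $x$ is independent of $s$,
$$\|\rho\|_q\le\|\rho\|_k\le2\sqrt2\,(2m^2)^{1/k}\sigma_k\le2\sqrt2\,e\,\sigma_k\le8\sigma_k .$$

(d) As in (b), every follower delegates to her favorite contender for $\rho_0=2b$. So only contenders have positive weight, and their weights do not depend on the other proxies. Since Euclidean balls are convex, the rule is $2b$-local. ∎

## 5 Partial Information

The deviations above refer to $z$, but the proxies need not know the electorate for the bounds to apply.

**Uncertain electorates.** Let $m=2$ and let the peaks be fixed. Suppose $\mu$ is random and the proxies receive arbitrary private signals about it. Assume that $r$ is a majority radius at $z$ for every possible $\mu$.

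Then Theorem 1 holds for every Bayes–Nash equilibrium with finite expected losses. Indeed, composing a strategy with $\varphi$ gives another strategy. Lemma 2 and the bound on $G$ in Lemma 3 hold separately for each realized electorate.

**Learning from outcomes.** Now let the sets $A_j$ be finite, and repeat the game with states $s^1,s^2,\dots$. The *swap regret* of Proxy $j$ after $K$ rounds is
$$\max_{\varphi:A_j\to A_j}\ \frac1K\sum_{\tau=1}^K\mathbb E\big[L_j(s^\tau)-L_j(\varphi(s_j^\tau),s_{-j}^\tau)\big].$$
Blum and Mansour [2007] give an algorithm that drives this quantity to zero against arbitrary opponents, while observing only its own realized loss. A proxy can run it by observing the outcome alone. She needs neither the weights nor the losing positions.

**Corollary 2.** *Let the sets $A_j$ be finite, and let $\Delta^\tau$ be the distance of the outcome from $z$ in round $\tau$.*

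1. *In the setting of Theorem 1, if the proxies $\gamma$-disagree and their swap regrets tend to zero, then $\limsup_{K}\frac1K\sum_{\tau\le K}\mathbb E\Delta^\tau\le4w/\gamma$.*
2. *In the setting of Theorem 4(a), (b) or (d), if every proxy in $J$ has swap regret at most $\varepsilon$ after $K$ rounds, then $\frac1K\sum_{\tau\le K}\mathbb E\Delta^\tau$ satisfies the bound of that theorem.*

*Proof.* Consider the state in a uniformly random round among the first $K$. It is an $\varepsilon$-equilibrium for the proxies whose swap regret is at most $\varepsilon$. This proves Part 2.

In Part 1, the distributions of these random states lie in a compact simplex, and every limit point is a correlated equilibrium. Apply Theorem 1. ∎

It is not enough to compare play with fixed positions only. Appendix B gives a coarse correlated equilibrium with $r=0$ whose outcome is never the center.

## 6 Conclusions and Future Work

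The benefit of proxy manipulation does not depend on the existence of a median. Two proxies who disagree, and whose losses are convex, confine every correlated equilibrium to a neighborhood of the center, with exponential tails. In Euclidean space its size is governed by the yolk radius and the angle between the peaks. When the population varies in many directions, two sampled strategic proxies can do what no number of sampled truthful candidates can.

Several questions remain. We have not optimized the constants. For many proxies we assume risk neutrality, and we do not know whether the factor $1/\gamma^2$ can be reduced to $1/\gamma$. Our bounds for delegation rules with many proxies need moment or support assumptions that Copeland does not.

Finally, our dynamic guarantees concern time averages. They do not settle the conjecture of Bielous and Meir on the convergence of better-response sequences. The learning time also depends on the size of the grid, which grows exponentially with the dimension. It would be useful to find a natural dynamics that uses only outcomes and approaches the center in polynomially many rounds.

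## A A Distant Equilibrium for Small Angles

We prove Theorem 2. Place followers at $x_0=(0,0)$ and $x_\pm=(\pm K,1)$. Let the peaks be
$$p_1=R(\sin\theta,\cos\theta),\qquad p_2=(0,R),$$
with $R$ and $K$ to be chosen large.

For a unit vector $v$, the followers project to $0$ and $v_2\pm Kv_1$. The median of these numbers lies between $0$ and $v_2$. So the unit disc about $z=(0,0)$ is a yolk, and the peaks subtend the angle $\theta$ at $z$.

Consider the state $s_1=(0,h)$, $s_2=(0,2-h)$. Both $x_+$ and $x_-$ are indifferent between these positions, so they delegate to Proxy 1. The outcome is $s_1$, and $\Delta=h$. We check that neither proxy can improve on it.

Let $C$ be the set of points that both $x_+$ and $x_-$ weakly prefer to $s_1$, or equivalently to $s_2$:
$$C=\{y:\ |y-x_+|^2\le K^2+(h-1)^2\ \text{ and }\ |y-x_-|^2\le K^2+(h-1)^2\}.$$
Averaging the two inequalities gives $|y-(0,1)|\le h-1$. Hence $|y|\le h$ on $C$. To win, a deviating proxy must attract either $x_0$ or both of $x_\pm$.

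*Proxy 2.* After any deviation of hers, the outcome lies in the disc $|y|\le h$. For $R>h$, the point of this disc nearest to $p_2$ is $s_1$.

*Proxy 1.* After any deviation of hers, the outcome lies in $C$ or in the disc $|y|\le h-2$, which contains $s_2$.

The distance from $p_1$ to this disc is $R-h+2$. As $R\to\infty$, we have $|p_1-s_1|-R\to-h\cos\theta$. The assumption on $h$ says that $h(1-\cos\theta)<2$. We can therefore fix $R$ so that $|p_1-s_1|<R-h+2$ and $R\cos\theta>h$.

The vector $p_1-s_1$ now has a positive second coordinate. For large $K$, it is a nonnegative combination of the vectors $s_1-x_\pm=(\mp K,h-1)$. These are outward normals at $s_1$ to the two discs that define $C$. Thus $s_1$ is the point of $C$ nearest to $p_1$, and Proxy 1 cannot gain either. ∎

## B A Sub-optimal Coarse Correlated Equilibrium

A *coarse correlated equilibrium* is a random state at which no proxy gains by switching to a fixed position. The following example adapts the high-price Bertrand equilibria of Nadav and Piliouras [2010].

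Place a single follower at the origin of $\mathbb R^2$, so that $r=0$. Let $e_1,e_2$ be the standard basis, let $R=e^7$, and take two risk-neutral proxies with peaks $p_j=Re_j$. By Theorem 1, every correlated equilibrium of the unrestricted game has $\Delta=0$.

Draw $H\in[1,R]$ with $\Pr[H\ge a]=1/a$ for $1\le a\le R$. Then $\mathbb EH=1+\ln R=8$. Independently, choose one proxy $i$ uniformly at random. She declares $He_i$, and the other proxy $i'$ declares $2He_{i'}$. Proxy $i$ wins, so $\Delta=H\ge1$.

The winner's progress is $H$. The loser's progress is
$$R-\sqrt{R^2+H^2}\ge-\frac{H^2}{2R}\ge-\frac H2 .$$
Each proxy therefore has expected progress at least $\mathbb EH/4=2$.

Suppose that a proxy switches to a fixed position at distance $t$ from the origin. If she loses, the outcome lies on her opponent's axis, and her progress is at most $0$. If she wins, her progress is at most $t$. She wins only if $t\le2H$, which for $t>0$ has probability at most $2/t$. Her expected progress is thus at most $2$.

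The state is therefore a coarse correlated equilibrium with $\mathbb E\Delta=8$, although the optimal social cost is zero. ∎
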